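\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cp}{\mathbin{;}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\lrn}{\mathsf{Learn}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\pt}{\mathrm{put}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\tp}{^{\mathsf T}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title{Lenses, Learners, and the Uniqueness of Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with backpropagation is known to turn parametrised smooth maps
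into learners in a way that respects series and parallel composition. We prove
the converse: \emph{every} such assignment is backpropagation, combined with an
optimiser that acts on one weight at a time. No linearity, continuity or loss
function is assumed, and the learners may have arbitrary memory. We also treat
invertible maps, where there are alternatives. Up to a recoding of targets there
are exactly four continuous compositional backward passes: target propagation,
Newton's method, backpropagation, and backpropagation with the log-determinant
term used for normalising flows. Only the last two can train so much as a single
bias. These results follow from a classification, with no regularity hypotheses,
of the symmetric monoidal functors from diffeomorphisms of Euclidean spaces to
sets.
\end{abstract}

\section{Introduction}

This paper determines all the compositional ways of training smooth models.
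Fong, Spivak and Tuy\'eras \cite{FST19} showed that backpropagation is one of
them: whether we apply gradient descent to a whole network, or apply it to the
parts and wire the resulting \emph{learners} together, we get the same algorithm.
Fong and Johnson \cite{FJ19} then related learners to \emph{lenses}, and proposed
the lens laws as a guide to the design of learning algorithms. Their paper places
two very different backward passes in one category. A well-behaved lens sends
back an input that produces the desired output exactly, while backpropagation
sends back a gradient. It is natural to ask what else that category contains.
Could some other rule, perhaps one obeying the lens laws, be just as
compositional as backpropagation?

Our main result is that there is no other. Suppose that a learner is assigned to
each parametrised smooth map, and that the assignment respects series and
parallel composition. Then the targets passed backwards can be identified with
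the elements of a real vector space, in such a way that every request is
multiplication by the transposed Jacobian, and every weight is updated from its
own partial derivative and its own private memory. Learners are built from bare
sets and functions, so the vector space and the derivative both have to be
extracted from the composition laws.

For invertible maps the answer is richer, since one can now send a target $b$
back to $f^{-1}(b)$. We classify these backward passes too. Four of them are
continuous, and each is already in use. We then show how the alternatives to
backpropagation are eliminated. Asking that one bias be trainable removes target
propagation and Newton's method. Allowing a wire to be discarded removes the
log-determinant term as well. In particular, one of the two laws proposed in
\cite{FJ19} is a mere normalisation, and the other is incompatible with
compositional learning.

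Earlier categorical work goes in the opposite direction. It starts from a
derivative, concrete or axiomatised, and constructs a functor
\cite{FST19,CC20,CG22,Sp26}. Diskin \cite{Di20} formulates compositionality of
update policies for lenses that learn. Closest in spirit to our result is the
study of the chain rule as a functional equation by Artstein-Avidan, K\"onig and
Milman \cite{AKM10}, but there the backward pass is assumed from the outset to be
multiplication by a number. We know of no earlier classification of functors into
lenses or learners of the kind given here.

\subsubsection*{Terminology and notation}

Smooth means $C^\infty$. We write $Df$ for the Jacobian matrix of $f$, and
$\ell_f=\log|\det Df|$ when $f$ is a diffeomorphism. The composite ``first $f$,
then $g$'' is written $f\cp g$, or $gf$ when we calculate in groups of
diffeomorphisms. Functions of scalars are applied to tuples coordinatewise. We
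often use \emph{Hadamard's lemma}: for smooth $h\colon\rr^n\to\rr$ there are
smooth functions $k_j$ with
\begin{equation}\label{eq-Hadamard}
 h(x)-h(y)=\sum_j (x_j-y_j)\,k_j(x,y),\qquad k_j(x,x)=\partial_jh(x).
\end{equation}

\subsubsection*{Outline}

Section~\ref{sec-Rules} recalls learners and says what a learning rule is. The
next two sections classify the ways in which diffeomorphisms can act on tuples
from a set. Section~\ref{sec-Algebras} is algebraic, and recovers the derivative
from relations among shears. Section~\ref{sec-LogDet} is analytic, and identifies
the one term that shears cannot detect. We state and prove the main theorem in
Section~\ref{sec-Main}. Section~\ref{sec-Discussion} draws consequences for the
lens laws and for non-smooth maps, and relates the classification to differential
geometry.

\section{Learning Rules}\label{sec-Rules}

We use the set-based lenses and learners of \cite{FJ19}, with no laws imposed.

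\begin{definition}
A \define{lens} $A\to B$ consists of a Get $g\colon A\to B$ and a Put
$\pt\colon B\times A\to A$. A \define{learner} $L=(P,I,U,r)\colon A\to B$ consists
of a set $P$ of parameters and functions
\[
 I\colon P\times A\to B,\qquad U\colon B\times P\times A\to P,\qquad
 r\colon B\times P\times A\to A,
\]
its implementation, update and request. We write $L_p$ for the lens with Get
$I(p,-)$ and Put $r(-,p,-)$.
\end{definition}

In a training pair $(a,b)$ we call $a$ the input and $b$ the target. The
composite of $L$ with $L'=(Q,J,U',r')\colon B\to C$ has parameter set $P\times Q$
and implements $J(q,I(p,a))$. Given a training pair $(a,c)$, it trains $L'$ on
$(I(p,a),c)$, trains $L$ on $(a,r'(c,q,I(p,a)))$, and returns the request made by
$L$. The product $L\times L'$ runs two learners side by side. Lenses are the
learners for which $P$ is a point, and $(L\cp L')_{(p,q)}=L_p\cp L'_q$. The Puts
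of the identities and symmetries return the target, suitably permuted.

Following \cite{FJ19}, two learners are identified if a surjection between their
parameter sets commutes with $I$, $U$ and $r$. The classes of the equivalence
relation so generated are the morphisms of the symmetric monoidal category
$\lrn$. There is a convenient description of this relation, familiar from
automata theory. For a finite sequence $d$ of training pairs, let $p\cdot d$ be
the parameter reached from $p$ by training on $d$. The \define{behaviour} of $p$
is the function $d\mapsto L_{p\cdot d}$, and $L$ is \define{minimal} if distinct
parameters have distinct behaviours.

\begin{lemma}\label{lem-Behaviour}
Equivalent learners have the same set of behaviours, and in particular the same
set of lenses $L_p$. Every learner is equivalent to a minimal one. Every
isomorphism in $\lrn$ is represented by a unique lens.
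\end{lemma}

\begin{proof}
A surjection commuting with $I$, $U$ and $r$ preserves behaviours, which gives
the first claim. The behaviour of $p$ determines $L_p$ and the behaviour of each
$U(b,p,a)$. So the set of behaviours carries the structure of a minimal learner,
and $P$ maps onto it.

If $L$ and $L'$ are mutually inverse, the first claim shows that their parameter
sets are nonempty, and that $L_p$ and $L'_q$ are mutually inverse lenses for all
$p$ and $q$. Inverses are unique, so $L_p$ does not depend on $p$. The map from
$P$ to a point then identifies $L$ with this lens. Uniqueness follows from the
first claim.
\end{proof}

A \define{model} $\rr^m\to\rr^n$ is a smooth map
$I\colon\rr^k\times\rr^m\to\rr^n$, whose first $k$ arguments are called weights.
Composites and products of models are formed by concatenating their lists of
weights, and smooth maps are the models with $k=0$. A model is
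\define{invertible} if each $I(p,-)$ is a diffeomorphism. The simplest example
with a weight is the \define{bias} $(p,y)\mapsto y+p$. By a \define{class} we
mean a set of models that is closed under composites and products and contains
all diffeomorphisms $\rr^n\to\rr^n$, for all $n$.

\begin{definition}\label{def-Rule}
A \define{rule} on a class assigns to each model $I\colon\rr^m\to\rr^n$ in the
class a morphism $F(I)\colon\rr^m\to\rr^n$ of $\lrn$, in such a way that
\begin{enumerate}[label=(\roman*)]
\item $F(I\cp J)=F(I)\cp F(J)$ and $F(I\times J)=F(I)\times F(J)$;
\item identities and permutations of coordinates go to the corresponding
identities and symmetries;
\item the functions implemented by $F(I)$ are exactly the functions $I(p,-)$.
\end{enumerate}
\end{definition}

The parameter set of $F(I)$ need not be $\rr^k$. It may hold any memory at all,
even when $I$ has no weights. By Lemma~\ref{lem-Behaviour}, however, a rule sends
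each diffeomorphism $f$ to a lens with Get $f$, whose Put we denote by $\pt_f$.
We call the rule \define{continuous} if $\pt_f(b,a)$ is continuous in $b$ for
each fixed $f$ and $a$.

The rules we expect to find are the following, which combine the coding of
targets in \cite{FST19} with the stateful optimisers of \cite{CG22}.

\begin{definition}\label{def-Gradient}
Let $W$ be a real vector space, let $\delta_a\colon\rr\to W$ be a bijection for
each $a\in\rr$, and let $\kappa\in W$. An \define{optimiser} is a set $S$ with a
surjection $\val\colon S\to\rr$ and a function $\step\colon S\times W\to S$.

The \define{gradient rule} with these data gives a model $I$ the parameter set
$S^k$, where $s$ implements $I(p,-)$ for $p=\val(s)$. On a training pair $(a,b)$
it computes
\begin{equation}\label{eq-Gradient}
 (w_1,w_2)=DI(p,a)\tp\,\delta_{I(p,a)}(b)+\nabla\ell_I(p,a)\,\kappa
 \ \in\ W^k\times W^m,
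\end{equation}
updates $s$ to $\step(s,w_1)$, and requests $\delta_a^{-1}(w_2)$. Here
$\ell_I=\log|\det D_aI|$. If $\kappa=0$ the last term is omitted and the rule is
defined on all models. Otherwise it is defined on invertible models.
\end{definition}

These are rules in the sense of Definition~\ref{def-Rule}. In a composite, the
$\delta^{-1}$ applied by the second learner cancels the $\delta$ applied by the
first, and what remains is the chain rule together with
$\ell_{I\cp J}(p,q,a)=\ell_I(p,a)+\ell_J(q,I(p,a))$. The other conditions are
immediate.

\begin{example}\label{eg-FST}
Take $W=S=\rr$, $\kappa=0$, $\val=\id$ and $\step(s,w)=s-\eta w$. Let
$\delta_a(b)=\partial_1e(a,b)$, for an error function $e$ such that each
$\partial_1e(a,-)$ is invertible. This is the functor of
\cite[Theorem III.2]{FST19}. Taking $S=\rr^2$ allows momentum. The term involving
$\kappa$ is the one that appears when a normalising flow is trained by maximum
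likelihood \cite{DSB17}.
\end{example}

\begin{example}\label{eg-Others}
On the class of diffeomorphisms there are also \emph{target propagation},
$\pt_f(b,a)=f^{-1}(b)$, and \emph{Newton's method},
$\pt_f(b,a)=a+Df(a)^{-1}(b-f(a))$. See \cite{MC20} for both as alternatives to
backpropagation. Any rule on this class can be \define{recoded} by bijections
$\gamma_a\colon\rr\to\rr$, which replaces its Puts by
$\gamma_a^{-1}\big(\pt_f(\gamma_{f(a)}(b),a)\big)$.
\end{example}

\section{Reversible Algebras}\label{sec-Algebras}

Each wire of a lens carries a value forwards and a target backwards. An
invertible lens therefore gives a bijection from the (value, target) pairs on its
input wires to those on its output wires. It is useful to forget which half of
the pair is which.

\begin{definition}
A \define{reversible algebra} is a nonempty set $X$ with an action $f\mapsto f_*$
of the group $\Diff(\rr^n)$ on the set $X^n$ for each $n$, such that
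$(f\times g)_*=f_*\times g_*$ and permutations of coordinates act by permuting
the factors.
\end{definition}

Thus a reversible algebra is a symmetric monoidal functor from diffeomorphisms to
sets. If \emph{all} smooth maps act, we have instead a \define{$C^\infty$-ring}
\cite{MR91}: a set $V$ with an operation $v\mapsto g(v)$, $V^n\to V$, for each
smooth $g\colon\rr^n\to\rr$, respecting projections and composition. Such a $V$
is in particular a commutative $\rr$-algebra, possibly zero, and by a $V$-module
we mean a module over this algebra. For smooth $f$, the Jacobian $Df(v)$ is a
matrix over $V$.

\begin{theorem}\label{thm-Algebras}
Let $V$ be a $C^\infty$-ring, $W$ a $V$-module, and $\kappa\in W$. Then
$V\times W$ is a reversible algebra under
\begin{equation}\label{eq-Action}
 f_*(v,w)=(f(v),w'),\qquad\text{where}\qquad
 w=Df(v)\tp w'+\nabla\ell_f(v)\,\kappa .
\end{equation}
Every reversible algebra is isomorphic to one of these, and the triple
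$(V,W,\kappa)$ is unique up to isomorphism.
\end{theorem}

The first sentence is the chain rule. Note that $Df(v)$ is invertible, because
$Df^{-1}$ has smooth entries. The rest occupies this section and the next, in
which we fix a reversible algebra $X$.

For smooth $g\colon\rr^n\to\rr$, the \define{shear} $\sigma_g$ is the
diffeomorphism $(x,y)\mapsto(x,y+g(x))$. We use the same word when the
coordinates are listed in another order. The simplest shear is
$\tau(x,y)=(x,x+y)$, and we write $\tau_{ij}$ for the map adding coordinate $i$
to coordinate $j$. It already splits $X$ into a part that flows forwards and a
part that flows backwards.

\begin{lemma}\label{lem-Split}
There are abelian groups $V$ and $W$ and a bijection $X\cong V\times W$ under
which
\[
 \tau_*\big((v,w),(v',w')\big)=\big((v,\,w-w'),(v'+v,\,w')\big).
\]
\end{lemma}

\begin{proof}
Write $\tau_*(x,y)=(\alpha_yx,\beta_xy)$, where $\alpha_y$ and $\beta_x$ are
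functions $X\to X$. Evaluating the relations
$\tau_{12}\tau_{13}=\tau_{13}\tau_{12}$ and
$\tau_{13}\tau_{23}=\tau_{23}\tau_{13}$ at $(x,y,z)\in X^3$ gives
\[
 \alpha_y\alpha_z=\alpha_z\alpha_y,\qquad \beta_{\alpha_zx}=\beta_x,\qquad
 \beta_x\beta_y=\beta_y\beta_x,\qquad \alpha_{\beta_yz}=\alpha_z .
\]
With these, the pentagon relation
$\tau_{23}\tau_{12}=\tau_{12}\tau_{13}\tau_{23}$ reads
\begin{equation}\label{eq-Pentagon}
 \big(\alpha_yx,\ \alpha_z\beta_xy,\ \beta_{\beta_xy}z\big)
 =\big(\alpha_{\alpha_zy}\alpha_zx,\ \beta_x\alpha_zy,\ \beta_x\beta_yz\big).
\end{equation}
Let $x\mapsto\bar x$ be the action of negation on $X$. Conjugating $\tau$ by
negation of either coordinate gives $\tau^{-1}$. Reading one component from each
of these two descriptions, we find
$\tau_*^{-1}(x,y)=(\alpha_{\bar y}x,\beta_{\bar x}y)$. The equation
$\tau_*\tau_*^{-1}=\id$ now says
$\alpha_y\alpha_{\bar y}=\beta_x\beta_{\bar x}=\id$.

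By this and \eqref{eq-Pentagon}, the sets $V=\{\beta_x\}$ and $W=\{\alpha_y\}$ are
abelian groups of permutations of $X$ that commute with each other, and
$\beta_{\beta_xy}=\beta_x\beta_y$ and
$\alpha_{\alpha_zy}^{-1}=\alpha_z\alpha_y^{-1}$. So $V\times W$ acts on $X$, and
the map $\Phi(x)=(\beta_x,\alpha_x^{-1})$ intertwines this action with
translation on $V\times W$.

Finally, $\tau_{12}\tau_{21}^{-1}\tau_{12}$ is the map $(x,y)\mapsto(-y,x)$, so it
acts on $X^2$ by $(x,y)\mapsto(\bar y,x)$. Each of its three factors keeps the
second coordinate in the same $(V\times W)$-orbit. Hence any two elements of $X$
lie in one orbit, and $\Phi$ is a bijection. Writing $V$ and $W$ additively gives
the stated formula.
\end{proof}

We now identify $X$ with $V\times W$. Since no wire can be initialised or
discarded, we must compute using spare wires whose contents are arbitrary, in the
manner of Ben-Or and Cleve \cite{BC92}.

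\begin{lemma}\label{lem-Shears}
The group $V$ is a $C^\infty$-ring and $W$ is a $V$-module, in such a way that
for all smooth $g\colon\rr^n\to\rr$
\[
 (\sigma_g)_*\big((v,w),(u,\omega)\big)
 =\big((v,\ w-\nabla g(v)\,\omega),\ (u+g(v),\ \omega)\big).
\]
\end{lemma}

\begin{proof}
\emph{The form of the action.} Adjoin a spare coordinate $z$. The shear
$\sigma_g$ commutes with adding $x_i$ to $z$. By Lemma~\ref{lem-Split}, its action
therefore fixes $v_i$ and commutes with translations of $w_i$. It also commutes
with adding $z$ to $y$, so its action fixes $\omega$ and commutes with
translations of $u$. Hence it adds some $E_g(v,\omega)$ to $u$ and subtracts some
$G_g(v,\omega)$ from $w$.

Let $\sigma_g^y$ and $\sigma_g^z$ add $g(x)$ to $y$ and to $z$ respectively. Then
$\tau_{yz}\sigma_g^y=\sigma_g^y\sigma_g^z\tau_{yz}$. Let $\omega$ and $\omega'$ be
the $W$-components on $y$ and $z$. Comparing the resulting $V$-component on $z$
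and $W$-components on $x$ gives
\[
 E_g(v,\omega)=E_g(v,\omega'),\qquad
 G_g(v,\omega)=G_g(v,\omega')+G_g(v,\omega-\omega').
\]
So we may write $E_g(v)\in V$, and regard $G_g(v)$ as a tuple of additive
endomorphisms $G_g^{x_i}(v)$ of $W$, one for each variable.

\emph{Rules of calculation.} Both $E$ and $G$ are additive in $g$, since
$\sigma_{g+h}=\sigma_g\sigma_h$. They are compatible with permuting variables, and
with adjoining a variable on which $g$ does not depend, whose component of $G$ is
then zero. For $g=x_i$ we have $E_g(v)=v_i$ and $G_g^{x_i}=\id$. Lastly, if
$k(x,y)=h(x,y+g(x))$ then $\sigma_k^z=(\sigma_g^y)^{-1}\sigma_h^z\sigma_g^y$, which
gives the substitution rule
\begin{equation}\label{eq-Subst}
 E_k=E_h,\qquad G_k^y=G_h^y,\qquad G_k^x=G_h^x+G_g(v)\,G_h^y .
\end{equation}
Here the terms in $k$ are evaluated at $(v,u)$, and those in $h$ at
$(v,u+E_g(v))$.

\emph{Products.} For the function $yz$ of two variables put $us=E_{yz}(u,s)$ and
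$\rho(u,s)=G^z_{yz}(u,s)$. By symmetry $us=su$ and $G^y_{yz}(u,s)=\rho(s,u)$.
Apply \eqref{eq-Subst} and additivity to $y(z+h(x))=yz+yh(x)$ at the point
$(v,u,s)$. Abbreviating $E_h(v)$ to $E_h$, we obtain
\begin{align*}
 u(s+E_h)&=us+E_{yh}(v,u), &
 \rho(u,s+E_h)&=\rho(u,s),\\
 \rho(s+E_h,u)&=\rho(s,u)+G^y_{yh}(v,u), &
 G_h(v)\,\rho(u,s+E_h)&=G^x_{yh}(v,u).
\end{align*}
Taking $h=x_1$ shows that the product on $V$ is biadditive, that
$\rho(u,s)=\rho(u)$ does not depend on $s$, and that $\rho$ is additive. For
general $h$ we then have $E_{yh}=uE_h$, $G^y_{yh}=\rho(E_h)$ and
$G^x_{yh}=G_h\,\rho(u)$. Applying \eqref{eq-Subst} to $(y+g(x))h(x)$ at $u=0$
now yields
\begin{equation}\label{eq-Leibniz}
 E_{gh}=E_gE_h,\qquad G_{gh}=G_h\,\rho(E_g)+G_g\,\rho(E_h).
\end{equation}
Apply these to $(x_1x_2)x_3=x_1(x_2x_3)$ and to $1\cdot x_1=x_1$. The first
formula shows that $V$ is a commutative ring with unit $E_1$. The second shows
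that $\rho(v_1v_2)=\rho(v_2)\rho(v_1)$ and $\rho(E_1)=\id$, so $W$ is a
$V$-module.

\emph{Smooth functions.} Let $g=(g_1,\dots,g_m)$ and $h\colon\rr^m\to\rr$ be
smooth. By \eqref{eq-Hadamard}, the function $h(y)-h(g(x))$ lies in the ideal
generated by the $y_j-g_j(x)$. Evaluation of $E$ at the point $(v,E_g(v))$ is a
ring homomorphism that kills these generators. Hence
$E_{h\circ g}(v)=E_h(E_g(v))$, and the operations $g(v)=E_g(v)$ make $V$ a
$C^\infty$-ring. Finally, apply $G^{x_i}$ to \eqref{eq-Hadamard} at the point
$(v,v)$. By \eqref{eq-Leibniz} only one term survives, and it gives
$G^{x_i}_h(v)=\rho(k_i(v,v))=\rho(\partial_ih(v))$.
\end{proof}

\begin{lemma}\label{lem-General}
For each $f\in\Diff(\rr^n)$ there is a function $c_f\colon V^n\to W^n$ such that
$f_*(v,w)=(f(v),w')$, where $w=Df(v)\tp w'+c_f(v)$.
\end{lemma}

\begin{proof}
Write $f_*(v,w)=(v',w')$, and apply Lemma~\ref{lem-Shears} to the relation
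$(f\times\id)\sigma_{f_j}=\sigma_{x_j}(f\times\id)$. The last coordinate gives
$v'_j=f_j(v)$. The others show that subtracting $\nabla f_j(v)\,\omega$ from $w$
has the sole effect of subtracting $\omega$ from $w'_j$. So $w-Df(v)\tp w'$ is
unchanged when $w$ is translated by any element of $Df(v)\tp W^n=W^n$.
\end{proof}

\section{The Log-Determinant}\label{sec-LogDet}

It remains to show that $c_f=\nabla\ell_f\,\kappa$ for a single $\kappa\in W$. We
cannot approximate $f$ by simpler maps, because $c_f$ is not known to depend
continuously on $f$. We need exact identities instead, and they must hold
globally, because a point of $V^n$ need not be located at any point of $\rr^n$.

By a \define{form} on $\rr^n$ we mean an arbitrary function
$\theta\colon V^n\to W^n$, also written $\sum_i\theta_i\,dx_i$. Forms pull back
functorially along smooth maps, by
$(\varphi^*\theta)(v)=D\varphi(v)\tp\theta(\varphi(v))$. The axioms of a
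reversible algebra and Lemma~\ref{lem-Shears} give
\begin{equation}\label{eq-Cocycle}
 c_{gf}=c_f+f^*c_g,\qquad c_{f\times g}=\pi_1^*c_f+\pi_2^*c_g,\qquad
 c_f=0\ \text{ for shears and permutations}.
\end{equation}
In this section $c$ denotes any family of forms satisfying \eqref{eq-Cocycle}.
Note that the $t$ with $c_t=0$ form a group, and that $c_{t'ft}=t^*c_f$ when
$c_t=c_{t'}=0$.

We begin with families of linear maps. For smooth
$M\colon\rr^m\to\mathrm{GL}_n(\rr)$ put $\Lambda_M(x,y)=(x,M(x)y)$. In any
dimensions, we write $\Lambda(x,y)=(x,y/2)$ and $\iota(x)=(x,0)$.

\begin{lemma}\label{lem-Linear}
There is $\kappa\in W$ such that $c_f=\nabla\ell_f\,\kappa$ whenever
$f=\Lambda_M$.
\end{lemma}

\begin{proof}
Write $c_{\Lambda_M}=A(x,y)\,dx+B(x,y)\,dy$, and adjoin spare coordinates
$z\in\rr^n$. Adding $z$ to $y$ and then applying $\Lambda_M$ is the same as
applying $\Lambda_M$ and then adding $M(x)z$ to $y$. Both additions are products
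of shears, so
\[
 A(x,y+z)\,dx+B(x,y+z)\,(dy+dz)=A(x,y)\,dx+B(x,y)\,dy .
\]
Thus $B=0$ and $A$ does not depend on $y$. In other words
$c_{\Lambda_M}=\pi_1^*\theta_M$ for a form $\theta_M$ on $\rr^m$, and
\eqref{eq-Cocycle} gives $\theta_{MM'}=\theta_M+\theta_{M'}$. The case $m=0$ shows
that $c$ vanishes on linear maps.

We claim that
\begin{equation}\label{eq-Natural}
 \theta_{M\circ\varphi}=\varphi^*\theta_M\qquad\text{for every smooth }\varphi .
\end{equation}
This holds for projections, by the second equation of \eqref{eq-Cocycle}. It
holds for diffeomorphisms $\varphi$ with $c_\varphi=0$, because
$\Lambda_{M\circ\varphi}=(\varphi\times\id)^{-1}\Lambda_M(\varphi\times\id)$. Next,
suppose that $Y(x,u)$ is a smooth family of invertible matrices with $Y(x,0)=1$.
Then $Y(x,2^{-j}u)=1+O(2^{-j})$ in every $C^r$ norm on every compact set. So
\[
 Z(x,u)=Y(x,u)\,Y(x,u/2)\,Y(x,u/4)\cdots
\]
converges to a smooth family of invertible matrices, and $Z=Y\cdot(Z\circ\Lambda)$.
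Hence $\theta_Z=\theta_Y+\Lambda^*\theta_Z$. As $\Lambda\iota=\iota$, we get
$\iota^*\theta_Y=0$. Now let $\varphi$ be arbitrary. The map
$\psi(x,u)=u+\varphi(x)$ is a product of shears followed by a projection, so
\eqref{eq-Natural} holds for $\psi$. Taking
$Y(x,u)=M(\psi(x,u))M(\varphi(x))^{-1}$ gives
$\theta_{M\circ\varphi}=\iota^*\psi^*\theta_M=\varphi^*\theta_M$, as claimed.

Write $\theta_{\exp}=k(s)\,ds$. From $e^{s+t}=e^se^t$ and \eqref{eq-Natural} we
get $k(s+t)(ds+dt)=k(s)\,ds+k(t)\,dt$, so $k$ is a constant $\kappa$. Subtracting
$\nabla\ell_f\,\kappa$ from each $c_f$ preserves \eqref{eq-Cocycle}. We may
therefore assume that $\theta_{\exp}=0$, and must show that every $\theta_M$ is
zero.

By \eqref{eq-Natural}, $\theta$ vanishes on positive functions, and hence on
families of positive diagonal matrices. It vanishes on unitriangular families,
for which $\Lambda_M$ is a product of shears. By Gaussian elimination, it vanishes
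on every family whose leading principal minors are all positive. Given any $M$,
choose a smooth function $\eta(x)>0$ so small that $M(x+u)M(x)^{-1}$ has positive
leading principal minors whenever all $|u_i|<\eta(x)$. Put
$\varphi(x,u)=x+\eta(x)\tanh(u/\eta(x))$. Then $\theta$ vanishes on
$M(\varphi(x,u))M(x)^{-1}$, so $\varphi^*\theta_M=\pi_1^*\theta_M$. At a point
$(v,0)$, the coefficient of $du$ is $\theta_M(v)$ on the left and $0$ on the right.
\end{proof}

To reach nonlinear maps we use a global, parametrised case of the linearisation
theorem for contractions of Koenigs and Sternberg \cite{St57}. We include a proof
of the version needed.

\begin{lemma}\label{lem-Linearise}
Let $K(x,y)=(x,k_x(y))$ be a diffeomorphism of $\rr^m\times\rr^n$ with $k_x(0)=0$,
$Dk_x(0)=\frac12\id$, and $|k_x(y)|<|y|$ for $y\neq0$. Then $HK=\Lambda H$ for some
diffeomorphism $H$.
\end{lemma}

\begin{proof}
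We show that $h_j(x,y)=2^jk_x^j(y)$ converges to a smooth map. We have
$h_{j+1}-h_j=T^j(h_1-h_0)$, where $Te=2\,e\circ K$.

Fix $r\geq1$ and a closed ball $B\subset\rr^m$. Consider smooth maps
$e\colon B\times\{|y|\leq1\}\to\rr^n$ such that $e$ and $D_ye$ vanish at $y=0$;
the map $h_1-h_0$ is one. Let $\|e\|$ be the largest supremum of a derivative
$\partial_x^{\mathbf i}\partial_y^{\mathbf j}e$ with $|\mathbf j|\geq2$ and
$|\mathbf i|+|\mathbf j|\leq r+2$. By Taylor's theorem in $y$, the derivatives
with $|\mathbf i|\leq r$ and $|\mathbf j|\leq1$ are bounded by a constant times
$\|e\|$. If $K$ were $\Lambda$, we would have $\|T\|\leq\frac12$. Now rescale $y$,
replacing $k_x(y)$ by $t^{-1}k_x(ty)$. As $t\to0$, the rescaled $K$ tends to
$\Lambda$ with all derivatives on $B\times\{|y|\leq1\}$, which it maps into
itself. The chain rule expresses the derivatives occurring in $\|Te\|$ in terms of
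the derivatives of $e$ just bounded, with coefficients tending to those for
$\Lambda$. So $\|T\|\leq\frac34$ for small $t$. In the original coordinates, $h_j$
therefore converges in $C^r$ on $B\times\{|y|\leq t\}$.

Every orbit $k_x^j(y)$ tends to $0$, since its norm decreases and any limit point
$z$ satisfies $|k_x(z)|=|z|$. The identity $h_{l+j}=2^j\,h_l\circ K^j$ now shows
that $h_x(y)=\lim h_j(x,y)$ exists everywhere and is $C^r$ in $(x,y)$, for every
$r$. It satisfies $h_x(0)=0$, $Dh_x(0)=\id$ and $h_x=2^j\,h_x\circ k_x^j$. Since
$h_x$ is an injective local diffeomorphism near $0$, the last identity shows that
it is so everywhere. Its image contains a neighbourhood of $0$ and is closed under
doubling, so it is onto. Take $H(x,y)=(x,h_x(y))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-Algebras}]
Subtract $\nabla\ell_f\,\kappa$ from the forms $c_f$ of Lemma~\ref{lem-General},
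with $\kappa$ as in Lemma~\ref{lem-Linear}. Then $c$ vanishes on every
$\Lambda_M$, and we must show that it vanishes identically.

Let $\Gamma$ be the group of diffeomorphisms $K(x,y)=(x,k_x(y))$ of
$\rr^n\times\rr^n$ with $k_x(0)=0$. Since $K\iota=\iota$, the map
$K\mapsto\iota^*c_K$ is a homomorphism on $\Gamma$. It kills each $K$ of the kind
in Lemma~\ref{lem-Linearise}. Indeed $HK=\Lambda H$ gives $c_K+K^*c_H=c_H$, and
the terms in $H$ cancel on pulling back along $\iota$.

We claim that it kills every $K\in\Gamma$. After composing with some $\Lambda_M$
we may suppose that $Dk_x(0)=\id$. Then $|k_x(z)|\leq(1+b(x,z)|z|)\,|z|$ for some
continuous $b\geq0$. Choose a smooth, positive, nondecreasing function $\mu$ with
$\mu(|x|^2+|z|^2)\geq b(x,z)^2$, and define $C\in\Gamma$ by
\[
 C^{-1}(x,z)=\Big(x,\ \big(2+|z|^2\mu(|x|^2+|z|^2)\big)\,z\Big).
\]
This is a diffeomorphism, as it stretches each ray $\{x\}\times\rr_{\geq0}z$ with
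derivative at least $2$. Because $1+t<2+t^2$, both $C$ and $KC$ satisfy the
hypotheses of Lemma~\ref{lem-Linearise}. Hence $\iota^*c_K=0$.

Now let $f\in\Diff(\rr^n)$, and take $K(x,y)=(x,\,f(x+y)-f(x))$. This element of
$\Gamma$ is $\id\times f$ preceded and followed by products of shears. By
\eqref{eq-Cocycle}, $c_K$ is the pullback of $c_f$ along $(x,y)\mapsto x+y$. So
$c_f=\iota^*c_K=0$.

For uniqueness, observe that our constructions, applied to the algebra
\eqref{eq-Action}, return the data we started with. The groups $V$ and $W$ are
recovered from $\tau$, their operations from the shears, and $\kappa$ from
$\Lambda_{\exp}$.
\end{proof}

\section{The Main Result}\label{sec-Main}

We first translate Theorem~\ref{thm-Algebras} back into the language of lenses.
This describes every rule on diffeomorphisms, continuous or not.

\begin{lemma}\label{lem-Codes}
Let $F$ be a rule on any class. There are a $C^\infty$-ring $V$, a homomorphism
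$\epsilon\colon V\to\rr$ with kernel $N$, a $V$-module $W$, an element
$\kappa\in W$, and bijections $\delta_a\colon\rr\to N\times W$, with the following
property. If $f$ is a diffeomorphism and $\delta_{f(a)}(b)=(\nu',w')$, then
$\delta_a(\pt_f(b,a))=(\nu,w)$, where
\begin{equation}\label{eq-Codes}
 a+\nu=f^{-1}\big(f(a)+\nu'\big),\qquad
 w=Df(a+\nu)\tp w'+\nabla\ell_f(a+\nu)\,\kappa .
\end{equation}
Conversely, any such data define a rule on the class of diffeomorphisms.
\end{lemma}

\begin{proof}
The lens $F(f)$ is invertible, so each $\pt_f(-,a)$ is a bijection. The formula
$f_*(a,\pt_f(b,a))=(f(a),b)$ makes $X=\rr\times\rr$ a reversible algebra, which we
identify with $V\times W$ by Theorem~\ref{thm-Algebras}. The map
$\epsilon\colon X\to\rr$, $(a,b)\mapsto a$, intertwines $f_*$ with $f$. For
$f=\tau$ this says that $\epsilon(v,w)$ depends only on $v$, and does so
additively. For $f=\sigma_g$ it then says that $\epsilon(g(v))=g(\epsilon(v))$. So
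$\epsilon$ is a homomorphism, and the fibre $\{a\}\times\rr$ of $X$ is identified
with $(a+N)\times W$. This defines $\delta_a$, and \eqref{eq-Codes} is a
restatement of \eqref{eq-Action}. The converse follows by reading the same
correspondence backwards.
\end{proof}

We call $\delta_a(b)$ the \define{code} of the target $b$ at the value $a$. We
also say that a rule \define{trains the bias} if its learner for the bias has a
parameter that two training pairs send to parameters with different behaviours.
This is a very weak demand, since a learner that fails it ignores its data.

\begin{theorem}\label{thm-main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Up to recoding by homeomorphisms, there are exactly four continuous rules on
the class of diffeomorphisms:
\begin{center}\upshape
\begin{tabular}{l|l|c|c|c}
 \textbf{Rule} & $\pt_f(b,a)$ & $V$ & $W$ & $\kappa$\\\hline
 Target propagation & $f^{-1}(b)$ & $\rr\times\rr$ & $0$ & $0$\\
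 Newton's method & $a+Df(a)^{-1}(b-f(a))$ & $\rr[\xi]/(\xi^2)$ & $0$ & $0$\\
 Backpropagation & $a+Df(a)\tp(b-f(a))$ & $\rr$ & $\rr$ & $0$\\
 \quad with log-determinant & $a+Df(a)\tp(b-f(a))+\nabla\ell_f(a)$ & $\rr$ & $\rr$ & $1$
\end{tabular}
\end{center}
\item A rule that trains the bias has $W\neq0$. If it is also continuous, it
agrees with a gradient rule on the class generated by the diffeomorphisms and the
bias.
\item A rule on a class containing the projections $\rr^m\times\rr^n\to\rr^m$,
for $m,n\geq0$, agrees with a gradient rule with $\kappa=0$ on every smooth map in
the class.
\item The rules on the class of all models are exactly the gradient rules with
$\kappa=0$.
\end{enumerate}
\end{theorem}

Parts (c) and (d) make no assumption of continuity. In (b), (c) and (d) we meet
learners that are not invertible, and so may have memory. We handle these by
comparing sets of behaviours, as Lemma~\ref{lem-Behaviour} allows.

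\begin{proof}[Proof of Theorem~\ref{thm-main}]
(a) Give $N\times W$ the topology of $\rr$ by means of $\delta_0$. Each invertible
linear map $T$ acts on codes at the origin by
$(\nu,w)\mapsto(T\nu,(T^{-1})\tp w)$, and does so continuously. In particular
scalar multiplications are continuous. So is the projection
$(\nu,w)\mapsto(\nu,0)$, which is the second component of $\tau_*((\nu,w),0)$. So
is addition: if $y$ is the second component of $\tau_*(x,x')$, then $x+x'$ is the
first component of $\tau_*^{-1}(y,x)$.

A topological group homeomorphic to $\rr$ is isomorphic to $(\rr,+)$ as a
topological group \cite{Ac66}. The ring of continuous endomorphisms of $N\times W$
is therefore $\rr$. It has no nontrivial idempotents, so $N=0$ or $W=0$. The only
unital ring homomorphism $\rr\to\rr$ is the identity, so $N\times W$ is a
one-dimensional vector space with its usual topology. The Puts of translations
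show that every $\delta_a$ is a homeomorphism.

If $N=0$ then $V=\rr$, and we choose a basis of $W$ in which $\kappa$ is $0$ or
$1$. If $W=0$ then $N=\rr\xi$, and after scaling $\xi^2=0$ or $\xi^2=\xi$. Define
an $\rr$-algebra homomorphism $\chi\colon V\to\rr$ by $v\xi=\chi(v)\xi$. It
commutes with smooth operations, by \eqref{eq-Hadamard}. Using
\eqref{eq-Hadamard} again, for $a,t\in\rr^n$ we have
\[
 h(a+t\xi)=h(a)+\sum_jt_j\,k_j\big(a+\chi(\xi)t,\,a\big)\,\xi .
\]
The coefficient of $\xi$ is $Dh(a)t$ if $\xi^2=0$, and is $h(a+t)-h(a)$ if
$\xi^2=\xi$. In all four cases, \eqref{eq-Codes} now exhibits the rule as the
recoding of a row of the table by $\gamma_a(b)=a+\delta_a(b)$. The rows are
distinct, since recoding does not change the isomorphism class of
$(V,W,\kappa)$.

(b) Let $L=(P,I,U,r)$ be a minimal learner representing $F(\mathrm{bias})$. Each
$p$ implements translation by some number $\val(p)$, and $\val$ is surjective. The
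models $\tau\cp(\id\times\mathrm{bias})\cp\tau^{-1}$ and $\id\times\mathrm{bias}$
are equal. Hence
\[
 L'=F(\tau)\cp(\id\times L)\cp F(\tau^{-1}),
\]
which again has parameter set $P$, has the same set of behaviours as
$\id\times L$. Give $L'$ the input $(x,y)$ and targets with codes $(\nu,w)$ and
$(\nu',w')$. Its copy of $L$ receives the input $x+y$ and the code
$(\nu'+\nu,w')$. If $L$ requests the code $(\nu'',w'')$, then $L'$ requests the
codes
\[
 (\nu,\ w-w'+w'')\qquad\text{and}\qquad(\nu''-\nu,\ w'').
\]
With $x=0$ and $\nu=0$, the second wire of $L'$ reproduces $L$. So $L'$ is minimal
too.

Every behaviour of $\id\times L$ returns the target on the first wire unchanged.
So the same is true of $L'$, and $w''=w'$. Moreover, the behaviour of
$\id\times L$ after a training step does not depend on the data on the first wire.
By minimality, the parameter of $L'$ after the step does not depend on $x$ or
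$\nu$. But as these vary, $L$ receives every input, and every code with
$W$-component $w'$. Thus its update has the form $\step(p,w')$.

If $W=0$, the update of $L$ ignores its data, and the bias is not trained. If
$W\neq0$ and $F$ is continuous, then $N=0$ by (a). In that case $F$ agrees with
the gradient rule for the optimiser $(P,\val,\step)$ on diffeomorphisms and on the
bias, and hence on the class they generate.

(c) Let $L=F(!)$, where $!\colon\rr\to\rr^0$, and let $(\nu_p(y),w_p(y))$ be the
code requested by $L_p$ at the input $y$. We have
$\tau\cp(\id\times{!})=\id\times{!}$. So for each $p$ there is a $q$ with
$F(\tau)\cp(\id\times L_p)=\id\times L_q$. At the input $(x,y)$ and a target with
code $(\nu,w)$, this says
\[
 \Big(\big(\nu,\ w+w_p(x+y)\big),\ \big(\nu_p(x+y)-\nu,\ w_p(x+y)\big)\Big)
 =\Big((\nu,w),\ \big(\nu_q(y),w_q(y)\big)\Big).
\]
Therefore $w_p=0$ and, since $\nu\in N$ is arbitrary, $N=0$. So $V=\rr$, and
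$F(!)$ is the lens that always requests the code $0$. The equation
$\Lambda_{\exp}\cp(\id\times{!})=\id\times{!}$ now gives $w+\kappa=w$, so
$\kappa=0$.

Let $f\colon\rr^m\to\rr^n$ be a smooth map in the class, and let $R_p(a,w)$ be the
Put of $F(f)_p$, written in codes. Applying $f$ and discarding its outputs is the
same as discarding its inputs, so $R_p(a,0)=0$. Next, writing
$\sigma_f(x,y)=(x,y+f(x))$ with $y\in\rr^n$, we have
$\sigma_f\cp(f\times\id)=(f\times\id)\cp\sigma_{\id}$. So for each $p$ there is a
$q$ such that
\[
 R_p(a,w)+Df(a)\tp\omega=R_q(a,w+\omega)\qquad\text{for all }a,w,\omega .
\]
Taking $\omega=0$ gives $R_q=R_p$, and then taking $w=0$ gives
$R_p(a,\omega)=Df(a)\tp\omega$. All parameters of $F(f)$ thus give the same lens,
so $F(f)$ is equivalent to that lens. It is the one prescribed by
\eqref{eq-Gradient}.

(d) Let $J\colon\rr^0\to\rr$ be the model with one weight whose output is that
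weight. A learner representing $F(J)$ amounts to a set $S$, a surjection
$\val\colon S\to\rr$, and an update $U\colon\rr\times S\to S$. Put
$\step(s,w)=U(\delta^{-1}_{\val(s)}(w),s)$. The resulting gradient rule agrees with
$F$ on $J$, and by (c) on all smooth maps. Every model $I$ with $k$ weights is the
composite of $J^k\times\id$ with the smooth map $I\colon\rr^{k+m}\to\rr^n$. So the
two rules agree everywhere. The converse was noted after
Definition~\ref{def-Gradient}.
\end{proof}

\begin{remark}
The error function of Example~\ref{eg-FST} can also be recovered. Suppose that, in
(d), the Puts of smooth maps are jointly continuous in input and target. Then
$W=\rr$ by (a). The Put of addition at the input $(0,a)$ has first component
$\delta_0^{-1}(\delta_a(b))$, so $\delta$ is jointly continuous. Hence
$\delta=\partial_1e$ for $e(a,b)=\int_0^a\delta_t(b)\,dt$, and each
$\partial_1e(a,-)$ is invertible. The invertibility that \cite{FST19} assumes as a
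sufficient condition is thus forced.
\end{remark}

\begin{remark}
Apart from the statements about continuity, the proofs never use the fact that
targets are real numbers. They apply unchanged when the targets on a wire come
from any nonempty set, even one depending on the value, as for the lenses of
\cite{CG22,Sp26}. Sending richer messages backwards only enlarges $W$ in (c) and
(d).
\end{remark}

\section{Discussion}\label{sec-Discussion}

We consider what the main theorem says about the lens laws, what happens for other
kinds of function, and how Theorem~\ref{thm-Algebras} relates to earlier
classifications.

\subsection{The lens laws}

Fong and Johnson \cite{FJ19} propose two laws for learners. The \define{I-UR law},
modelled on GetPut, asks that $U(b,p,a)=p$ and $r(b,p,a)=a$ whenever $b=I(p,a)$.
The \define{UR-I law}, modelled on PutGet, asks that $I(U(b,p,a),r(b,p,a))=b$. They
regard the second as desirable, though too strong for incremental methods in
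practice. We can now say exactly how each interacts with compositionality.

\begin{corollary}
The learners of a gradient rule on all models all obey the I-UR law if and only if
$\delta_a(a)=0$ and $\step(s,0)=s$ for all $a$ and $s$. On the other hand, if a
rule on any class satisfies the UR-I law for the single map $\tau(x,y)=(x,x+y)$,
then it does not train the bias, and its class does not contain the projections.
\end{corollary}

\begin{proof}
The two conditions are clearly sufficient for the I-UR law. Their necessity is
that law for the models $!$ and $J$. The UR-I law for $\tau$ forces
$\pt_\tau(b,a)=\tau^{-1}(b)$, so the request on the first wire does not depend on
the second target. By \eqref{eq-Codes} that request has code $(\nu,w+w')$, where
$(\nu,w)$ and $(\nu',w')$ are the codes of the two targets. Hence $W=0$, and so
$N\neq0$. Now apply parts (b) and (c) of Theorem~\ref{thm-main}.
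\end{proof}

So the obstacle to the UR-I law is structural, and no choice of step size or
memory removes it. Every map built from diffeomorphisms and projections is the Get
of a constant complement lens, but that lens depends on the choice of complement
\cite{BS81}. By Theorem~\ref{thm-main}(c), the one compositional update policy for
these maps that depends on the Get alone is backpropagation.

\subsection{Beyond smooth maps}

A rule depends on the function that a network computes, and not on how the network
is drawn. This is the content of our hypothesis. If one works with circuit
diagrams instead, any lens may be assigned to each gate, and the theorem says that
a method other than backpropagation cannot give consistent answers on all smooth
circuits that compute the same function. For other kinds of function, consistency
may be unattainable. It is known that the usual conventions for differentiating
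the rectifier $f(x)=\max(x,0)$ depend on the program used \cite{KL18}. In fact no
backward pass at all avoids this.

\begin{corollary}
There is no assignment satisfying Definition~\ref{def-Rule} on the functions
generated, under composites and products, by the smooth maps and the rectifier.
\end{corollary}

\begin{proof}
On smooth maps, such an $F$ is a gradient rule, and $W\neq0$ since $W$ is in
bijection with $\rr$. The shear $\sigma_f$ by the rectifier $f$ is invertible
among the given functions, and $f$ is $\sigma_f$ preceded and followed by smooth
maps. So $F(f)$ is a lens. Let $d\colon W\to W$ be its Put at the input $0$, in
codes. Since $f$ commutes with copying, $d$ is additive. Then $f(x)-f(-x)=x$ gives
$2d=\id$, while $f\circ f=f$ gives $d^2=d$. Together these force $W=0$.
\end{proof}

Nor is there a rule for the functions on tuples from a finite field
$\mathbb F_q$, and in particular for Boolean functions. Lemma~\ref{lem-Split} and
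the derivation of \eqref{eq-Leibniz} apply there without change. Evaluating $G$ on
$x^q=x$ at $v=0$ gives $W=0$, and the first step of part (c) gives $N=0$, which
leaves only one possible target. Wilson and Zanasi \cite{WZ21} observed this
obstruction for the reverse derivative itself.

\subsection{Links with natural bundles}

Kainz and Michor, Eck, and Luciano showed that the product-preserving bundle
functors on manifolds are the Weil functors \cite[Chapter VIII]{KMS93}. These are
defined on all smooth maps, and correspond to our factor $V$ in the case where it
is a finite-dimensional local algebra. Theorem~\ref{thm-Algebras} says what is
added on Euclidean spaces when only diffeomorphisms act: a cotangent factor, and
one cocycle. The cocycle $d\log|\det Df|$ is classical, its infinitesimal form
being familiar from the cohomology of Lie algebras of vector fields \cite{Fu86}.
Chen and Mann \cite{CM19} classify the orbits of continuous actions of a single
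diffeomorphism group on finite-dimensional complexes. We use all dimensions at
once, and in return need no topology on $X$. Lemma~\ref{lem-Split} concerns a
special bijective solution of the pentagon equation. Finite bijective solutions
are classified in \cite{COV24}; our lemma needs no finiteness because of the
further relations that $\tau$ satisfies.

One question left open is what happens if compatibility with products is dropped.
That would admit losses and optimisers that couple different coordinates. Our
method relies on spare wires throughout, and does not decide whether it would also
admit new backward passes.

\section{Conclusion}

We have shown that compositionality characterises backpropagation. On all smooth
models, the only choices left open are a coding of targets and an optimiser for a
single weight. On diffeomorphisms, every compositional backward pass is built from
a $C^\infty$-ring, a module, and a multiple of the log-determinant. The continuous
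ones are target propagation, Newton's method, and backpropagation with or without
the log-determinant term. Well-behaved lenses and gradient learners thus arise as
different cases of one classification, and only the cases with a gradient
component can train a bias.

\begin{thebibliography}{AKM10}

\bibitem[Ac66]{Ac66}
Acz\'el, J. (1966)
\newblock \emph{Lectures on Functional Equations and Their Applications}.
\newblock Academic Press.

\bibitem[AKM10]{AKM10}
Artstein-Avidan, S., K\"onig, H. and Milman, V. (2010)
\newblock The chain rule as a functional equation.
\newblock \emph{Journal of Functional Analysis} \textbf{259}, 2999--3024.

\bibitem[BS81]{BS81}
Bancilhon, F. and Spyratos, N. (1981)
\newblock Update semantics of relational views.
\newblock \emph{ACM Transactions on Database Systems} \textbf{6}, 557--575.

\bibitem[BC92]{BC92}
Ben-Or, M. and Cleve, R. (1992)
\newblock Computing algebraic formulas using a constant number of registers.
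\newblock \emph{SIAM Journal on Computing} \textbf{21}, 54--58.

\bibitem[CM19]{CM19}
Chen, L. and Mann, K. (2019)
\newblock Structure theorems for actions of homeomorphism groups.
\newblock arXiv:1902.05117.

\bibitem[CC+20]{CC20}
Cockett, R., Cruttwell, G., Gallagher, J., Lemay, J.-S. P., MacAdam, B., Plotkin,
G. and Pronk, D. (2020)
\newblock Reverse derivative categories.
\newblock \emph{Proceedings of CSL 2020}.

\bibitem[COV24]{COV24}
Colazzo, I., Okni\'nski, J. and Van Antwerpen, A. (2024)
\newblock Bijective solutions to the Pentagon Equation.
\newblock arXiv:2405.20406.

\bibitem[CG+22]{CG22}
Cruttwell, G., Gavranovi\'c, B., Ghani, N., Wilson, P. and Zanasi, F. (2022)
\newblock Categorical foundations of gradient-based learning.
\newblock \emph{Proceedings of ESOP 2022}.

\bibitem[DSB17]{DSB17}
Dinh, L., Sohl-Dickstein, J. and Bengio, S. (2017)
\newblock Density estimation using Real NVP.
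\newblock \emph{Proceedings of ICLR 2017}.

\bibitem[Di20]{Di20}
Diskin, Z. (2020)
\newblock General supervised learning as change propagation with delta lenses.
\newblock \emph{Proceedings of FoSSaCS 2020}. Extended version arXiv:1911.12904.

\bibitem[FJ19]{FJ19}
Fong, B. and Johnson, M. (2019)
\newblock Lenses and learners.
\newblock \emph{Proceedings of Bx 2019}. arXiv:1903.03671.

\bibitem[FST19]{FST19}
Fong, B., Spivak, D. I. and Tuy\'eras, R. (2019)
\newblock Backprop as functor: a compositional perspective on supervised learning.
\newblock \emph{Proceedings of LICS 2019}. arXiv:1711.10455.

\bibitem[Fu86]{Fu86}
Fuks, D. B. (1986)
\newblock \emph{Cohomology of Infinite-Dimensional Lie Algebras}.
\newblock Consultants Bureau.

\bibitem[KL18]{KL18}
Kakade, S. M. and Lee, J. D. (2018)
\newblock Provably correct automatic subdifferentiation for qualified programs.
\newblock \emph{Advances in Neural Information Processing Systems} \textbf{31}.

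\bibitem[KMS93]{KMS93}
Kol\'a\v{r}, I., Michor, P. W. and Slov\'ak, J. (1993)
\newblock \emph{Natural Operations in Differential Geometry}.
\newblock Springer.

\bibitem[MC+20]{MC20}
Meulemans, A., Carzaniga, F., Suykens, J., Sacramento, J. and Grewe, B. F. (2020)
\newblock A theoretical framework for target propagation.
\newblock \emph{Advances in Neural Information Processing Systems} \textbf{33}.

\bibitem[MR91]{MR91}
Moerdijk, I. and Reyes, G. E. (1991)
\newblock \emph{Models for Smooth Infinitesimal Analysis}.
\newblock Springer.

\bibitem[Sp26]{Sp26}
Spivak, D. I. (2026)
\newblock Compositional dynamics in learning and mechanics.
\newblock arXiv:2606.28984.

\bibitem[St57]{St57}
Sternberg, S. (1957)
\newblock Local contractions and a theorem of Poincar\'e.
\newblock \emph{American Journal of Mathematics} \textbf{79}, 809--824.

\bibitem[WZ21]{WZ21}
Wilson, P. and Zanasi, F. (2021)
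\newblock Reverse derivative ascent: a categorical approach to learning Boolean
circuits.
\newblock \emph{Proceedings of ACT 2020}, EPTCS \textbf{333}.

\end{thebibliography}
\end{document}
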